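\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Peer Offloading under Independent Arrivals: The Response Time Needed to Match a Clairvoyant Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer offloading allows base stations with time-average energy budgets to serve each other's tasks. Algorithms with worst-case response time guarantees have been measured against a fluid optimum, which can be out of reach even when all future arrivals are known. We ask how much response time is lost by not knowing the future. We use the model of He and Wang, with $N$ centrally controlled base stations, identical tasks, independent Bernoulli arrivals, and nondecreasing concave utilities of slope at most $\nu$. Transmission times are set to zero, since they add only a fixed term. The benchmark is the best clairvoyant schedule with response time $L$. We give an online algorithm that does not know the arrival rates and comes within $\nu/V$ of this benchmark with worst-case response time $2(L+4)\ln\ln V+O(L)$. If the rates are bounded away from $0$ and $1$, response time $O(L\log N)$ suffices to lose nothing. In the worst case over networks, both orders are optimal for $L\ge2$, and the leading constant $2$ is optimal as $L$ grows.
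\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} edge computing moves computation to base stations (BSs) close to the users, so that real-time applications can get quick answers. A single BS has little capacity and a limited energy budget. Peer offloading addresses this by letting BSs hand tasks to one another \cite{chen,he}.

He and Wang \cite{he} introduced a model of peer offloading in which every served task must meet a hard bound on its response time. Their online algorithm comes within $O(1/V)$ of the optimal utility with response time $O(V)$. The optimum in this tradeoff is that of a fluid problem, which ignores response times. Against that benchmark the order $V$ cannot be improved. In Section \ref{sec:model} we give a network of two BSs in which even a \emph{clairvoyant} scheduler, one that knows all future arrivals, needs response time of order $V$.

The tradeoff therefore mixes two effects: arrivals fluctuate, and they cannot be predicted. No algorithm or forecast can remove the first. We isolate the second with the following question. \emph{If a clairvoyant scheduler attains some utility with response time $L$, what response time does an online algorithm need to attain it with the same energy budgets?} Our results, all for the model of \cite{he} with independent Bernoulli arrivals, are as follows.

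(1) We design a threshold policy and combine it with a price update that needs no knowledge of the arrival rates. The resulting algorithm comes within $\nu/V$ of the clairvoyant utility with worst-case response time $2(L+4)\ln\ln V+O(L)$, where $\nu$ bounds the marginal utility. The loss is the total over the network, and neither bound depends on the number of BSs, the rates or the budgets. Tasks are refused only on arrival.

(2) If all rates lie in a known interval $[\beta,1-\beta]$, the same algorithm attains the clairvoyant utility with no loss and with response time $O(L\ln(N/\beta))$.

(3) For $L\ge2$ we construct networks with all rates equal to $1/2$ in which every online algorithm needs response time $(2-o(1))(L-1)\ln N$ to lose nothing. For fixed $L$ and $V\to\infty$, the same family forces response time $(2-o(1))(L-1)\ln\ln V$ for a loss of $\nu/V$.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} defines the model and the benchmark. Section \ref{sec:known} builds the threshold policy for known rates and fixed prices. Section \ref{sec:unknown} removes both assumptions. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} concludes.

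\section{Related Works}
\label{sec:related}
Peer offloading under long-term energy budgets is studied in \cite{chen} with average delay as the objective. The closest work to ours is \cite{he}. It bounds the worst-case response time by means of the head-of-line technique of Neely \cite{neely13}. We keep its model and change the benchmark.

Delay tradeoffs better than $O(V)$ are known for wireless links. Berry and Gallager \cite{berry} found a square-root law for energy and average delay. Neely obtained logarithmic average delay when flow control \cite{neely06} or packet dropping \cite{neely09} is available. These works also compare with a delay-free optimum. From them we take the idea of steering the backlog toward a target level from both sides.

Spencer, Sudan and Xu \cite{spencer} showed that knowing the future keeps the average delay of an admission-controlled queue bounded in heavy traffic, whereas the best online delay diverges. Xu \cite{xu} studied how much lookahead this takes. Bray \cite{bray} separates the fluid-to-offline gap from the offline-to-online gap in a loss network, which is the distinction we draw here. For hard deadlines and adversarial inputs, buffer management is usually analyzed through competitive ratios \cite{kesselman}. Allowing the online algorithm a longer deadline is a form of resource augmentation \cite{kp}.

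It is known from video smoothing that a single offline schedule can minimize all convex costs of the service rate at once \cite{salehi}. Lifshits and Setterqvist \cite{lifshits} compare that schedule with causal control for Brownian input and quadratic cost. In our problem every BS has its own budget and utility, so the online algorithm must compete on many criteria at once. We are not aware of an earlier doubly logarithmic tradeoff for this problem, or of a matching lower bound.

Our proofs use several standard tools: exponential martingales for queues \cite{kingman}, effective bandwidths \cite{kelly}, online gradient descent \cite{zinkevich}, and change of measure.

\section{System Model}
\label{sec:model}
There are $N$ BSs and time is slotted. The variable $A_n(t)\in\{0,1\}$ indicates that a new task is available at BS $n$ in slot $t$. These variables are independent over $n$ and $t$, with means $\lambda_n\in(0,1)$. In each slot every BS can serve one task of any origin. A schedule has \emph{response time} $L$ if every task of slot $t$ is served or dropped in one of the slots $t,\dots,t+L-1$.

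Let $\bar y_n(t)$ be the expected number of tasks from BS $n$ that are served in the first $t$ slots, divided by $t$. Let $\bar\mu_n(t)$ be the expected fraction of these slots in which BS $n$ works. As in \cite{he}, the energy budget of BS $n$ amounts to a bound $c_n\in[0,1]$ on this fraction. The problem is
\begin{align}
\max\quad&\liminf_{t\to\infty}\ g(\bar y(t)),\qquad g(y)=\sum_n g_n(y_n),\notag\\
\text{s.t.}\quad&\limsup_{t\to\infty}\ \bar\mu_n(t)\le c_n\quad\text{for all }n.\label{eq:budget}
\end{align}
Each $g_n$ is concave, nondecreasing and $\nu$-Lipschitz on $[0,1]$.

An \emph{online} algorithm is a central controller whose decisions in slot $t$ depend only on the arrivals up to slot $t$ and on its own random choices. A \emph{clairvoyant} schedule may depend on all arrivals. We write $g^*_L$ for the supremum of the objective over clairvoyant schedules that have response time $L$ and satisfy \eqref{eq:budget}.

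This is the relaxed problem of \cite{he}, in which transmission takes no time. By \cite[Theorem 1]{he}, an algorithm for it can be run with one-way trip times up to $\delta^{max}$, with the same utility and an extra $2\delta^{max}$ slots of response time. Trip times cannot help the clairvoyant scheduler, so our upper bounds carry over with this additive term.

For a set $B$ of BSs, write $A(B)=\sum_{n\in B}A_n(t)$, and similarly $\lambda(B)$, $y(B)$ and $\mu(B)$. The \emph{reference queue} of a pair $(B,k)$ serves the tasks of $B$ in order of arrival on $k$ servers. Its backlog starts at $0$ and is updated by
\begin{equation*}
q'=\min\{(q+A(B)-k)^+,\ k(L-1)\}.
\end{equation*}
It has response time $L$. Let $f(B,k)$ be its long-run throughput. For \emph{prices} $w,p\in[0,\infty)^N$ and $\tau\ge0$, put $B_\tau=\{n:w_n>\tau\}$ and $K_\tau=\{n:p_n\le\tau\}$, and define
\begin{equation*}
\Psi(w,p)=\int_0^\infty f(B_\tau,|K_\tau|)\,d\tau .
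\end{equation*}

\begin{lemma}\label{lem:bench}
By any given slot, no schedule with response time $L$ serves more tasks from $B$ on a set $K$ of $k$ BSs than the reference queue of $(B,k)$ does. Every limit point $(y,\mu)$ of the averages of such a schedule satisfies $w\cdot y-p\cdot\mu\le\Psi(w,p)$.
\end{lemma}
\begin{IEEEproof}
Consider the tasks from $B$ that are ever served on $K$. Let $s(t)$ count those served by slot $t$, and let $s'(t)$ count those that have arrived by slot $t$. Then
\begin{align*}
s(t)&\le\min\{s(t-1)+k,\ s'(t-1)+A(B)\},\\
s'(t)&\le\min\{s'(t-1)+A(B),\ s(t)+k(L-1)\}.
\end{align*}
The reference queue satisfies both with equality, so the first claim follows by induction. It implies $y(B)-\mu(K^c)\le f(B,k)$. The second claim now follows from the identity
\begin{equation}\label{eq:cake}
w\cdot y-p\cdot\mu=\int_0^\infty\big[y(B_\tau)-\mu(K_\tau^c)\big]\,d\tau .
\end{equation}
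\end{IEEEproof}

As an example, let $N=2$, $\lambda=(\frac12,\frac12)$, $c=(1,0)$ and $g_n(y)=y$. The fluid optimum is $1$. The stationary backlog of the reference queue of $(\{1,2\},1)$ is uniform on $\{0,\dots,L-1\}$, so $g^*_L=1-1/(4L)$. In particular, the statement in \cite[Section IV]{he} that the fluid optimum is attained within one slot needs a further hypothesis. In this example the index $m$ sought by Algorithm 1 of that paper does not exist.

\section{Algorithm Under Known Arrival Rate}
\label{sec:known}
In this section $\lambda$, the prices $w,p$ and a parameter $V\in[3,\infty]$ are given. We construct an online policy whose value $w\cdot y-p\cdot\mu$ is close to $\Psi(w,p)$. By \eqref{eq:cake}, it suffices to compete with all the reference queues $(B_\tau,|K_\tau|)$ simultaneously. We assume that $\lambda$ is \emph{generic}, meaning that $\lambda(B)$ is not an integer for any nonempty $B$. Section \ref{sec:unknown} does not need this assumption. Throughout, $a=L+1$.

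A heuristic calculation explains the design. Take $2m$ BSs with rates $1/2$. A clairvoyant scheduler that keeps $m+j$ BSs on duty needs further help at a rate of about $e^{-4jL}$. To call for help as rarely, an online policy has to wait for an equally unlikely growth of the backlog. With $m+j$ BSs working, growth by $x$ tasks has probability about $e^{-4jx/m}$. The $j$-th extra BS therefore needs room for about $mL/j$ more tasks, which is $L/j$ slots of work. Summing up to $j\approx\ln V$ gives $L\ln\ln V$. The same amount of room is needed for switching BSs off.

\subsection{Loss of the Reference Queue}
Call $(B,k)$ \emph{underloaded} if $\lambda(B)\le k$, and \emph{overloaded} otherwise. Let $X=A(B)-k$. Put $Y=X$ for an underloaded pair and $Y=-X$ for an overloaded pair. Define
\begin{equation*}
d=-\E Y=|k-\lambda(B)|,\quad \ell=\min\{\lambda(B),k\}-f(B,k).
\end{equation*}
The pair is \emph{trivial} if $Y\le0$ surely. This means $|B|\le k$ in the underloaded case and $k=0$ in the overloaded case. For a nontrivial pair with $d>0$, let $\theta$ be the unique positive root of $\E e^{\theta Y}=1$, and let $\gamma=k\theta$.

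\begin{lemma}\label{lem:loss}
Every nontrivial pair with $d>0$ satisfies $d\le\gamma$ and
\begin{equation*}
e^{(L-1)\gamma}\le\frac{\ell+d}{\ell}\le e^{(L+1)\gamma}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:loss}.
\end{IEEEproof}

\subsection{Algorithm Design}
Sort the $2N$ prices in increasing order, breaking ties arbitrarily. Start from $B=\{1,\dots,N\}$ and $K=\emptyset$ and go through the list. At $w_n$ remove $n$ from $B$, and at $p_n$ add $n$ to $K$. We call the resulting sequence of $2N+1$ pairs $(B,K)$ the \emph{ladder}, and its members \emph{rungs}. Every $(B_\tau,K_\tau)$ is a rung. To \emph{use} a rung in a slot is to accept the new tasks of $B$, block the others, and let each BS in $K$ serve one task from a common first-in first-out queue. This changes the backlog $Q$ by $X=A(B)-|K|$. Along the ladder, $X$ decreases in steps of $0$ or $1$.

The overloaded rungs come first and form the \emph{lower side}. The underloaded rungs form the \emph{upper side}. We treat each side separately and number its rungs $j=1,2,\dots$ outward from the place where the two sides meet. Quantities of rung $j$ carry the subscript $j$, and $k_j=|K_j|$. On either side $Y_1\ge Y_2\ge\cdots$. Hence $d_j$ and $\theta_j$ are nondecreasing, and the nontrivial rungs precede the trivial ones. The outermost rung is trivial.

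The sum $\ell_j+d_j$ is also nondecreasing. It equals $k_j-f(B_j,k_j)$ on the upper side and $\lambda(B_j)-f(B_j,k_j)$ on the lower side. By Lemma \ref{lem:bench}, $f$ is monotone in both arguments, one more server raises it by at most $1$, and adding $n$ to $B$ raises it by at most $\lambda_n$.

On each side, Algorithm \ref{alg:layers} builds a list of \emph{layers}. A layer of rung $j$ is room for $k_j$ tasks, which is one slot of work for that rung. The algorithm uses the functions
\begin{equation*}
\psi(u)=\ln\frac{e^u-1}{u(u+7)},\qquad h(u)=\max\Big\{\frac1a,\ \frac{\psi(u)}{a+2}\Big\}.
\end{equation*}
We have $0<\psi'\le1$ and $\psi(u)\le u$, and $\psi(u)\ge u/2$ for $u\ge12$. A side with no nontrivial rung gets no layers.

\begin{algorithm}[t]
\caption{Layers of One Side}
\label{alg:layers}
\begin{algorithmic}[1]
\STATE Create $7a$ layers of rung $1$ and set $u\leftarrow7a\gamma_1$
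\FOR{each nontrivial rung $j=1,2,\dots$}
  \WHILE{$\gamma_j>h(u)$}
    \STATE Append a layer of rung $j$ and set $u\leftarrow u+\gamma_j$
  \ENDWHILE
  \STATE Stop if $a\,h(u)\ge2\ln V$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A rung is \emph{active} if it has a layer. Let $T_j$ be the total size of the layers of rungs $1,\dots,j$ on its side. The target backlog $Q^*$ is the total size of all lower layers. The \emph{ladder policy} starts with $Q=0$ and does the following in each slot.
\begin{enumerate}
\item On the upper side, let $z=(Q-Q^*)^+$. The \emph{limit} $J$ of this side is the first active rung with $z+A(B_j)<T_j$. If there is none, it is the first trivial rung.
\item On the lower side, let $z=(Q^*-Q)^+$. The limit $J$ of this side is the first rung with $z+k_j\le T_j$.
\item Among the rungs from one limit to the other, use a rung $I$ that brings $Q+X_I$ closest to $Q^*$. Break ties by ladder order.
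\end{enumerate}

On each side the next value of $z$ is at most $(z+Y_J)^+$. By induction, $z$ never exceeds the total size of the layers of that side. Thus the first trivial rung always qualifies in step 2, and $Q$ stays nonnegative, so every BS in $K_I$ has a task to serve.

\subsection{Performance Analysis}
We first bound the response time.

\begin{lemma}\label{lem:time}
On every arrival sequence, the ladder policy serves all accepted tasks, and its response time is at most one plus the total number of layers.
\end{lemma}
\begin{IEEEproof}
On either side, let $x_l$ be the total size of the first $l$ layers. A task in queue position $\pi\ge1$ is in upper layer $l$ if $\pi-Q^*\in(x_{l-1},x_l]$. It is in lower layer $l$ if $Q^*-\pi\in[x_{l-1},x_l)$. It suffices to show that a task waiting at the start of a slot leaves its layer during that slot. Let $j$ be the rung of this layer.

For an upper layer we have $z>x_{l-1}$, so $J\ge j$. If the new backlog is at most $Q^*$, the task has left the layer. Otherwise $X_I=X_J$, and $k_J\ge k_j$ tasks are served.

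For a lower layer we have $z\le Q^*-\pi<x_l$. The first rung $i\ge j$ with $k_i\le x_l-z$ passes the test in step 2. Hence the number of tasks served is at least
\begin{equation*}
k_i=\min\{k_j,\ x_l-z\}\ge x_l-(Q^*-\pi),
\end{equation*}
which moves the task out of the layer.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
If $V<\infty$, each side has at most $(a+3)\ln\ln V+O(a)$ layers. If $V=\infty$ and all rates lie in $[\beta,1-\beta]$, each side has $O(a\ln(N/\beta))$ layers. The implied constants are absolute.
\end{lemma}
\begin{IEEEproof}
A rung that enters the inner loop has $\gamma_j>1/a$. After $12a$ iterations we would have $u\ge12a\gamma_j>12$, and so $h(u)\ge u/(2a+4)>\gamma_j$. Thus the loop gives each rung at most $12a$ layers.

Let $H=\max\{1,\psi\}$ and $\Lambda(u)=\int_0^u ds/H(s)$. Since $\psi(u)=u-O(\ln u)$ for large $u$, we have $\Lambda(u)=\ln(1+u)+O(1)$. Each iteration increases $u$ by at least $H(u)/(a+2)$. As $H$ is $1$-Lipschitz, it increases $\Lambda(u)$ by at least $1/(a+3)$. Once $u\ge12+8\ln V$, we have $ah(u)\ge u/4\ge2\ln V$, so the current rung is the last. This proves the first claim.

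For the second claim, a nontrivial rung has $1=\E e^{\theta_jY_j}\ge\beta^Ne^{\theta_j}$, so $\gamma_j\le N^2/\beta$. Layers are therefore appended only while $u\le12aN^2/\beta$. Rungs $1$ and $2$ receive $O(a)$ layers. After rung $2$ has been processed, $h(u)\ge\gamma_2\ge d_2\ge\beta$, which gives $1+u\ge a\beta$. All later iterations thus start within a range of $\Lambda$ of length $O(\ln(N/\beta))$.
\end{IEEEproof}

We turn to the value of the policy. Define the \emph{excess} of rung $j$ in a slot by $O_j=(X_j-X_I)^+$ on the upper side and $O_j=(X_I-X_j)^+$ on the lower side. It measures how far the policy went beyond rung $j$, and it is nonincreasing in $j$. Let $\bar O_j$ be its long-run mean, which exists because $Q$ is a finite Markov chain. In every slot,
\begin{align*}
A(B_j\cap B_I)-|K_I\setminus K_j|&=A(B_j)-(X_j-X_I)^+\\
&=k_j+X_I-(X_I-X_j)^+ .
\end{align*}
The long-run mean of $X_I$ is zero because $Q$ is bounded. On both sides, the long-run averages of the policy therefore satisfy
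\begin{equation}\label{eq:score}
y(B_j)-\mu(K_j^c)=f(B_j,k_j)+\ell_j-\bar O_j .
\end{equation}
So we need to compare $\bar O_j$ with $\ell_j$.

Fix an active rung $j$. Let $\Phi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\theta_i$ on $(T_{i-1},T_i)$ for $i\le j$, and has slope $\theta_j$ beyond $T_j$. Here $T_0=0$. Note that $\Phi(T_j)$ is the value of $u$ after rung $j$ has been processed. Put
\begin{equation*}
R(s)=\int_0^1e^{\Phi(rs)}\,dr .
\end{equation*}
The next lemma shows that the exponents of the layers add up, with no loss for each change of rung.

\begin{lemma}\label{lem:drift}
Every active rung $j$ satisfies
\begin{equation*}
\big(e^{-\gamma_j}R(T_j)-1\big)\,\bar O_j\le d_j .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:drift}.
\end{IEEEproof}

\begin{theorem}\label{thm:price}
Let $\lambda$ be generic. The ladder policy satisfies
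\begin{equation*}
w\cdot y-p\cdot\mu\ge\Psi(w,p)-\frac{\max_nw_n}{V},
\end{equation*}
and a BS $m$ with $p_m>\max_nw_n$ never works. For $V<\infty$ the response time is at most $2(L+4)\ln\ln V+O(L)$. For $V=\infty$ and rates in $[\beta,1-\beta]$, it is $O(L\ln(N/\beta))$.
\end{theorem}
\begin{IEEEproof}
The response time bounds follow from Lemmas \ref{lem:time} and \ref{lem:count}. The policy never goes beyond the first trivial rung of a side. Hence $\bar O_j=0$ for all trivial rungs. A rung with $B=\emptyset$ is trivial, so a BS whose price exceeds $\max_nw_n$ never works.

Next let $j$ be a rung that Algorithm \ref{alg:layers} processes. Let $u$ be the value after its inner loop and let $h=h(u)$. Then $\gamma_i\le h$ for all $i\le j$. We claim that $\bar O_j\le\ell_j$.

Suppose first that $h=1/a$. For rung $1$, Jensen's inequality gives $R(T_1)\ge e^{\theta_1T_1/2}\ge e^{7a\gamma_1/2}$. Since $a\ge2$, Lemma \ref{lem:drift} yields $\bar O_j\le\bar O_1\le d_1/(3a\gamma_1)$. On the other hand, Lemma \ref{lem:loss} for rungs $j$ and $1$ gives
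\begin{equation*}
e\,\ell_j\ge\ell_j+d_j\ge\ell_1+d_1\ge\frac{d_1}{1-e^{-a\gamma_1}}\ge\frac{d_1}{a\gamma_1}.
\end{equation*}
As $e<3$, the claim holds in this case.

Suppose now that $h=\psi(u)/(a+2)>1/a$. Let $i$ be the last active rung with $i\le j$. At most $a(u+7)$ layers have been created, since each iteration adds more than $1/a$ to $u$. On the upper side each of them has size at most $k_i$. On the lower side each has size at most
\begin{equation*}
k_1<\lambda(B_1)\le\lambda(B_i)=k_i+d_i\le k_i(1+\gamma_i).
\end{equation*}
Together with $a\gamma_i\le ah\le u$, this gives $\theta_iT_i\le u(u+7)e^h$ on both sides. Because $\Phi'\le\theta_i$,
\begin{equation*}
e^{-\gamma_i}R(T_i)\ge e^{-h}\,\frac{e^u-1}{\theta_iT_i}\ge e^{\psi(u)-2h}=e^{ah}.
\end{equation*}
Lemmas \ref{lem:drift} and \ref{lem:loss} now give
\begin{equation}\label{eq:paid}
\bar O_j\le\bar O_i\le\frac{d_j}{e^{ah}-1}\le\frac{d_j}{e^{a\gamma_j}-1}\le\ell_j ,
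\end{equation}
which proves the claim.

Finally, suppose the algorithm stops at rung $j$ because $ah\ge2\ln V$. Then $h>1/a$, so \eqref{eq:paid} applies. Since $d_j\le h$, every later rung has mean excess at most $h/(e^{ah}-1)\le e^{-ah/2}\le1/V$.

By \eqref{eq:score}, every rung therefore has $y(B_j)-\mu(K_j^c)\ge f(B_j,k_j)-1/V$, and the term $1/V$ is absent when $B_j=\emptyset$. Substituting into \eqref{eq:cake} completes the proof.
\end{IEEEproof}

\section{Algorithm Under Unknown Arrival Rate}
\label{sec:unknown}
We now learn the rates and the prices. In \cite{he} one parameter sets both the accuracy of the prices and the waiting time. Here the response time bound does not depend on the prices, so they can be adjusted as slowly as we like.

\subsection{Algorithm Design}
Let $L'$ be the response time bound of Theorem \ref{thm:price}, rounded up. If $V=\infty$, we take the bound with $\beta/2$ in place of $\beta$. Time is divided into frames, and frame $r=1,2,\dots$ has $r+L'$ slots. Starting from $w=p=0$, frame $r$ proceeds as follows.
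\begin{enumerate}
\item If $t$ slots have passed, set
\begin{equation*}
\hat\lambda_n=\frac{\sqrt2-1+\sum_{s\le t}A_n(s)}{t+1}.
\end{equation*}
These estimates lie in $(0,1)$. They are generic because their nonempty subset sums are irrational.
\item Run the ladder policy for $(\hat\lambda,w,p)$ during $r$ slots. In the remaining $L'$ slots, block all tasks and run the policy as if none arrived. This empties the queue. If $V=\infty$ and some estimate lies outside $[\beta/2,1-\beta/2]$, block all tasks of the frame instead.
\item Let $\hat y_n$ and $\hat\mu_n$ be the throughput and the working fraction of BS $n$ in the frame. Let $\xi_n$ maximize $g_n(\xi)-w_n\xi$ over $[0,1]$. Update
\begin{align*}
w_n&\leftarrow\min\big\{\nu,\ (w_n+(\xi_n-\hat y_n)/\sqrt r)^+\big\},\\
p_n&\leftarrow(p_n+(\hat\mu_n-c_n)/\sqrt r)^+ .
\end{align*}
\end{enumerate}
Once the thresholds of a frame have been computed, each slot takes $O(N)$ operations.

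\subsection{Performance Analysis}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every network of Section \ref{sec:model} and every $L\ge1$. The algorithm above satisfies the budgets \eqref{eq:budget} and serves every task that it accepts. Moreover:
\begin{enumerate}
\item For $3\le V<\infty$, its utility is at least $g^*_L-\nu/V$, and its worst-case response time is at most
\begin{equation*}
2(L+4)\ln\ln V+CL .
\end{equation*}
\item For $V=\infty$ and rates in $[\beta,1-\beta]$, its utility is at least $g^*_L$, and its worst-case response time is at most $CL\ln(N/\beta)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\section{Lower Bound on the Response Time}
\label{sec:lower}
Neither order in Theorem \ref{thm:main} can be improved, even by an algorithm that knows the rates and may drop tasks after accepting them.

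\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is an $N_0$ with the following property. Let $N\ge N_0$ be even, let $L\ge2$, and let $\lambda_n=1/2$ and $g_n(y)=y$ for all $n$. There are budgets for which every online algorithm that satisfies \eqref{eq:budget} and has utility at least $g^*_L-e^{-LN}$ has response time at least $(2-\eta)(L-1)\ln N$.
\end{theorem}
\begin{IEEEproof}
Write $N=2m$, $D=L-1$ and $f(k)=f(\{1,\dots,N\},k)$. We take the budgets $c_k=f(k)-f(k-1)$. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $D$.

\emph{The clairvoyant schedule.} In a finite block of slots, match tasks to the pairs (BS, slot) at which they can be served. Take a maximum matching that uses only BS $1$. Extend it along augmenting paths to a maximum matching for BSs $1$ and $2$, and so on. A matched pair stays matched under augmentation. So, for every $k$, BSs $1,\dots,k$ end up serving the largest number of tasks that $k$ BSs can serve. By Lemma \ref{lem:bench}, this is the number served by the reference queue. With blocks of growing length, BS $k$ works a fraction $c_k$ of the time, and all tasks are served. Hence $g^*_L=m$.

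\emph{Unusual slots must be rare.} Consider an online algorithm as in the statement, with response time $L'$. We may assume $L'\le2D\ln N$. Let $M(t)$ be the number of tasks served or dropped in slot $t$, and let $Q(t)$ be the number that remain. The quantity $(M-k)^+$ is at most the number of drops plus the number of working BSs with index above $k$. Its time-average expectation is therefore asymptotically at most $e^{-LN}+m-f(k)$. Since $M$ has long-run mean $m$, the corresponding bound for $(k-M)^+$ is $e^{-LN}+k-f(k)$.

For $k=m\pm j$ with $0<j<m$, Hoeffding's lemma gives $j\theta\le m\theta^2/4$, so $\gamma\ge4j(1-j/m)$. By Lemma \ref{lem:loss}, $\ell\le j/(e^{D\gamma}-1)$. If $j\to\infty$ and $j=o(m)$, it follows that the events $\{M(t)>m+j\}$ and $\{M(t)<m-j\}$ each have time-average probability asymptotically at most
\begin{equation}\label{eq:rare}
e^{-(4-o(1))Dj}.
\end{equation}

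\emph{Two tilted futures.} Fix $b\in(0,1)$ and $\alpha\in(1,1/b)$. Label the slots after a time $t_0$ by a counter $r$ that runs down from $\lfloor Dm/\ln^2m\rfloor$ to $\lceil D\ln m\rceil$. Let $t_1$ be the last of these slots. Put
\begin{equation*}
v_r=bDm/r,\qquad\text{so that}\quad b\ln^2m\le v_r\le m/\ln m .
\end{equation*}
Let $E_r^+$ be the event that $M>m+\lceil v_r\rceil$ in the slot labeled $r$. Let $E_r^-$ be the event that $M<m-\lceil v_r\rceil$ in that slot. There are at most $2Dm$ such events. Averaging over $t_0$, we find a $t_0$ for which each has probability at most $3Dm$ times its bound in \eqref{eq:rare}. As $\ln(3Dm)=o(Dv_r)$, this gives
\begin{equation*}
\Pr(E_r^\pm)\le e^{-(4-o(1))Dv_r}.
\end{equation*}

Define two laws $\Pr^\pm$ that agree with $\Pr$ up to time $t_0$. Under $\Pr^\pm$, every BS has arrival rate $(1\pm2v_r/m)/2$ in the slot labeled $r$. The algorithm is unchanged. Let $Z_r$ be the likelihood ratio of $\Pr^\pm$ to $\Pr$ up to and including that slot. As $x\to0$,
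\begin{equation*}
\ln\frac{(1+x)^\alpha+(1-x)^\alpha}{2}=(1+o(1))\frac{\alpha(\alpha-1)x^2}{2}.
\end{equation*}
Also $\sum_{s\ge r}v_s^2\le(1+o(1))\,bDm\,v_r$. Therefore
\begin{equation*}
\ln\E Z_r^\alpha\le(\alpha-1)(4\alpha b+o(1))Dv_r .
\end{equation*}
Because the algorithm is online, $E_r^\pm$ does not depend on later arrivals. H\"older's inequality gives
\begin{equation*}
{\Pr}^\pm(E_r^\pm)\le(\E Z_r^\alpha)^{1/\alpha}\Pr(E_r^\pm)^{1-1/\alpha}\le e^{-\epsilon D\ln^2m}
\end{equation*}
for large $m$, where $\epsilon=\epsilon(\alpha,b)>0$ because $\alpha b<1$.

\emph{The backlog.} We always have $0\le M\le NL'$. So, for large $m$, the slot labeled $r$ has $\E^+M\le m+v_r+2$ and $\E^-M\ge m-v_r-2$. Its expected number of arrivals is $m\pm2v_r$. The law of $Q(t_0)$ is the same under both measures. Hence
\begin{align*}
\E^+Q(t_1)-\E^-Q(t_1)&\ge2\sum_r(v_r-2)\\
&=(2b-o(1))\,Dm\ln m .
\end{align*}
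On the other hand, $\E^-Q(t_1)\ge0$. Every task that remains at time $t_1$ arrived in the last $L'$ slots, so $\E^+Q(t_1)\le(1+o(1))mL'$. Thus $L'\ge(2b-o(1))D\ln N$, and we take $b$ close to $1$.
\end{IEEEproof}

Given $V$, apply Theorem \ref{thm:lower} with $N=2\lfloor\ln V/(2L)\rfloor$, so that $1/V\le e^{-LN}$. Together with Theorem \ref{thm:main}, this shows the following for fixed $L\ge2$ and $V\to\infty$. The least response time $L'$ at which an online algorithm can reach $g^*_L-\nu/V$ on every network satisfies
\begin{equation*}
2L-2-o(1)\ \le\ \frac{L'}{\ln\ln V}\ \le\ 2L+8+o(1).
\end{equation*}

\section{Conclusion}
\label{sec:conclusion}
We determined how much response time it costs not to know the future in peer offloading with identical tasks and independent Bernoulli arrivals. In the worst case over networks, and for $L\ge2$, the cost is a factor of order $\ln\ln V$ for a utility loss of $\nu/V$. It is a factor of order $\ln N$ for no loss when the rates are bounded away from $0$ and $1$. The lower bound uses budgets very close to $0$ and $1$, and a particular network may need less. We did not optimize the constant $C$, which matters for moderate $V$. The exact coefficient of $\ln\ln V$ for each fixed $L$ remains open.

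\appendices
\section{Proof of Lemma \ref{lem:loss}}
\label{app:loss}
Let $\vartheta=\theta$ for an underloaded pair and $\vartheta=-\theta$ for an overloaded pair. In both cases $\E e^{\vartheta A(B)}=e^{\vartheta k}$, and so $\vartheta k\le\lambda(B)(e^\vartheta-1)$. If $\vartheta>0$, this gives $\lambda(B)\ge ke^{-\theta}\ge k(1-\theta)$. If $\vartheta<0$, it gives $\lambda(B)\le k\theta/(1-e^{-\theta})\le k(1+\theta)$. Thus $d\le\gamma$.

Run the reference queue in its stationary state. Let $O=(q+A(B)-kL)^+$ be the number of lost tasks in a slot, and let $U=(k-q-A(B))^+$ be the number of idle servers. Then $(\E O,\E U)$ equals $(\ell,\ell+d)$ in the underloaded case and $(\ell+d,\ell)$ in the overloaded case. Since $q+X=q'+O-U$ and $\E e^{\vartheta(q+X)}=\E e^{\vartheta q'}$, we get
\begin{equation*}
e^{\vartheta k(L-1)}\,\E[e^{\vartheta O}-1]=\E[1-e^{-\vartheta U}].
\end{equation*}
Dividing by $e^\vartheta-1$ gives
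\begin{equation}\label{eq:geom}
e^{\vartheta k(L-1)}\,\E\sum_{i=0}^{O-1}e^{\vartheta i}=\E\sum_{i=1}^{U}e^{-\vartheta i}.
\end{equation}
As $U\le k$, the right side lies between $\E U$ and $e^{-\vartheta k}\E U$.

For the left side, let the new tasks enter in the order of their BS indices, so that the last $O$ of them are lost. Then
\begin{equation*}
\sum_{i=0}^{O-1}e^{\vartheta i}=\sum_{n\in B}\mathbf 1\{\text{a task of $n$ is lost}\}\prod_{n'\in B,\,n'>n}e^{\vartheta A_{n'}}.
\end{equation*}
Each indicator is independent of the product that follows it, and the mean of that product lies between $1$ and $e^{\vartheta k}$. The mean of the sum therefore lies between $\E O$ and $e^{\vartheta k}\E O$. Hence \eqref{eq:geom} gives $\E U=e^{\vartheta k(L-1+s)}\E O$ for some $s\in[0,2]$. Both means are positive because they differ by $d>0$, and the lemma follows.

\section{Proof of Lemma \ref{lem:drift}}
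\label{app:drift}
Fix the side and the active rung $j$, and consider one slot. Expectations are conditional on the past. Let $z'$ be the next value of $z$, and write $J\wedge j=\min\{J,j\}$.

\emph{A pathwise inequality.} We claim that
\begin{equation}\label{eq:path}
z'+O_j\le(z+Y_{J\wedge j})^+ .
\end{equation}
Let $z_0=Q-Q^*$ on the upper side and $z_0=Q^*-Q$ on the lower side, so that $z=z_0^+$. In step 3 of the policy, the possible next values of $z_0$ form an interval of integers with least element $z_0+Y_J$. The policy picks the one closest to $0$. Thus $z'=(z_0+Y_J)^+$, which proves \eqref{eq:path} if $O_j=0$. If $O_j>0$, then $J>j$ and the policy picks $z_0+Y_j-O_j$. This is not the largest element of the interval, so it is nonnegative and equals $z'$. This proves \eqref{eq:path}.

\emph{The potential.} Let $G(s)=\int_0^se^{\Phi}$ and $F(s)=G(s)-s=s(R(s)-1)$. The function $R$ is nondecreasing and equals $1$ on $(-\infty,0]$, and $\ln R$ is $\theta_j$-Lipschitz. By \eqref{eq:path}, every $\zeta\ge z+Y_{J\wedge j}$ satisfies
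\begin{equation}\label{eq:credit}
F(z')\le F(\zeta)-O_j\,(R(\zeta)-1).
\end{equation}
We will find such a $\zeta$ with the following properties:
\begin{enumerate}
\item[(i)] $\E G(\zeta)\le G(z)$;
\item[(ii)] $\E\zeta\ge z-d_j$;
\item[(iii)] $\E[O_jR(\zeta)]\ge e^{-\gamma_j}R(T_j)\,\E O_j$.
\end{enumerate}
Then \eqref{eq:credit} gives
\begin{equation*}
\E F(z')\le F(z)+d_j-\big(e^{-\gamma_j}R(T_j)-1\big)\E O_j .
\end{equation*}
Since $z$ is bounded, averaging over time proves the lemma.

For (i) we use the following fact. Let $i\le j$ and let $\Delta$ be a random variable with $\E e^{\theta_i\Delta}=1$. Suppose that either $i=j$, or both $s$ and $s+\Delta$ are at most $T_i$. Then
\begin{equation}\label{eq:jensen}
\E G(s+\Delta)\le G(s).
\end{equation}
Indeed, $\Phi'\le\theta_i$ on the range in question. So $G(s)$ is a concave function of $e^{\theta_is}$ there, and Jensen's inequality applies.

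\emph{The lower side.} Here $J$ is determined by the past. Take $\zeta=z+Y_{J\wedge j}$. We have $z+Y_J\le z+k_J\le T_J$, so \eqref{eq:jensen} gives (i). Property (ii) holds because $d_{J\wedge j}\le d_j$.

If $J\le j$, then $O_j=0$ and (iii) is immediate. If $J>j$, then $z>T_j-k_j\ge0$ and $O_j=\min\{Y_j-Y_J,\ \zeta^+\}$. The difference $Y_j-Y_J$ depends only on arrivals outside $B_j$, so it is independent of $\zeta$. Given this difference, both $O_j$ and $R(\zeta)$ are nondecreasing functions of $\zeta$. Chebyshev's association inequality gives $\E[O_jR(\zeta)]\ge\E O_j\,\E R(\zeta)$. Finally $\zeta\ge T_j-A(B_j)$, so
\begin{equation*}
\E R(\zeta)\ge R(T_j)\,\E e^{-\theta_jA(B_j)}=e^{-\gamma_j}R(T_j).
\end{equation*}

\emph{The upper side.} Here $J$ depends on the current arrivals, so we reveal them one at a time. Number the BSs so that every $B_i$ is an initial segment. Let $\kappa_n(\theta)=\theta^{-1}\ln\E e^{\theta A_n}$ be the effective bandwidth of BS $n$. It is at least $\lambda_n$ and nondecreasing in $\theta$, and $\sum_{n\in B_i}\kappa_n(\theta_i)=k_i$.

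For an integer $v$, let $i(v)$ be the first active rung $i\le j$ with $v<T_i$, or $j$ if there is none. Start from $v=\zeta=z$ and scan $n=1,2,\dots$. At step $n$, stop if $n\notin B_{i(v)}$. Otherwise add $A_n-\kappa_n(\theta_{i(v)})$ to $\zeta$, and then add $A_n$ to $v$. At all times $\zeta\le v$. A step made under a rung $i<j$ therefore starts and ends at or below $T_i$. So \eqref{eq:jensen} applies to every step, and (i) follows.

Let $i'$ be the rung under which the last step was made. All scanned BSs lie in $B_{i'}$, and all steps were made under rungs at most $i'$. The terms subtracted from $\zeta$ therefore satisfy
\begin{equation}\label{eq:kappa}
\sum\kappa_n\le k_{i'},\qquad\sum(\kappa_n-\lambda_n)\le d_{i'}\le d_j .
\end{equation}
The sum of $A_n-\lambda_n$ over the scanned BSs has mean zero, since each decision to scan precedes the observation. This gives (ii).

Let $i^*\ge i'$ be the value of $i(v)$ at the end of the scan. We claim that $i^*=J\wedge j$. The scan has covered $B_{i^*}$, so $z+A(B_{i^*})\le v$. If $i^*<j$, then $v<T_{i^*}$, and hence $J\le i^*$. Now take any active $i<i^*$. Either $z\ge T_i$, or $v$ moved from $T_i-1$ to $T_i$ in a step made under rung $i$. In both cases $z+A(B_i)\ge T_i$. Hence $J\ge i^*$, and the claim follows.

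By the claim and \eqref{eq:kappa}, $\zeta\ge v-k_{i^*}\ge z+Y_{J\wedge j}$, as \eqref{eq:credit} requires. If $O_j>0$, then $J>j$ and $z+A(B_j)\ge T_j$. In that case $\zeta\ge T_j-k_j$, so $R(\zeta)\ge e^{-\gamma_j}R(T_j)$. This gives (iii).

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Lemma \ref{lem:time} holds for every arrival sequence, so the response time is at most $L'$ even when the estimates are wrong. It remains to check the budgets and the utility. A superscript $r$ denotes a value in frame $r$. Let $n_r=r+L'$ and $t_S=\sum_{r\le S}n_r=\Theta(S^2)$. Since $n_S=o(t_S)$, it suffices to consider the times $t_S$.

\emph{Budgets.} A BS with $p_n>\nu$ does not work, so $p_n\le\nu+1$ at all times. The update gives $\hat\mu_n^r-c_n\le\sqrt r\,(p_n^{r+1}-p_n^r)$. Summation by parts yields
\begin{equation*}
\sum_{r\le S}n_r(\hat\mu_n^r-c_n)\le(\nu+1)\,n_S\sqrt S=o(t_S),
\end{equation*}
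which is \eqref{eq:budget}.

\emph{Value of a frame.} A ladder policy is specified by the ladder, the place where its sides meet, and the layers. Only finitely many have fewer than $L'$ layers. Under each of them, $Q$ is a finite Markov chain whose set of possible transitions is the same for all $\lambda\in(0,1)^N$. Its long-run averages from the empty state are therefore continuous in $\lambda$. The same holds for every $f(B,k)$.

The estimates converge to $\lambda$ almost surely, the frames grow, and the prices are bounded. Applying Theorem \ref{thm:price} at $\hat\lambda$ thus gives, under the true rates,
\begin{equation*}
\E[w^r\cdot\hat y^r-p^r\cdot\hat\mu^r]\ge\E\Psi(w^r,p^r)-\nu/V-o(1).
\end{equation*}
Let $y^*$ be a limit point of the throughput of any clairvoyant schedule that has response time $L$ and satisfies \eqref{eq:budget}. Lemma \ref{lem:bench} gives $\Psi(w,p)\ge w\cdot y^*-p\cdot c$. The choice of $\xi^r$ gives $g(\xi^r)-w^r\cdot\xi^r\ge g(y^*)-w^r\cdot y^*$. Put $x^r=(w^r,p^r)$ and $\Gamma^r=(\hat y^r-\xi^r,\ c-\hat\mu^r)$. Combining the three inequalities,
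\begin{equation}\label{eq:frame}
\E[g(\xi^r)+x^r\cdot\Gamma^r]\ge g(y^*)-\nu/V-o(1).
\end{equation}

\emph{Utility.} The update is a projected gradient step \cite{zinkevich}. For $x=(w,0)$ with $w\in[0,\nu]^N$, it gives
\begin{equation*}
(x^r-x)\cdot\Gamma^r\le\frac{\sqrt r}{2}\big(\|x^r-x\|^2-\|x^{r+1}-x\|^2\big)+\frac{N}{\sqrt r}.
\end{equation*}
Multiply by $n_r$ and sum over $r\le S$. The right side adds up to $O(S^{3/2})=o(t_S)$, uniformly in $w$. Let $\bar\xi=t_S^{-1}\sum_{r\le S}n_r\E\xi^r$ and $\bar y=\bar y(t_S)$. By \eqref{eq:frame} and the concavity of $g$,
\begin{equation*}
g(\bar\xi)+w\cdot(\bar y-\bar\xi)\ge g(y^*)-\nu/V-o(1).
\end{equation*}
Choose $w_n=\nu$ if $\bar\xi_n>\bar y_n$, and $w_n=0$ otherwise. The left side is then at most $g(\bar y)$, because each $g_n$ is nondecreasing and $\nu$-Lipschitz. Letting $S\to\infty$ and taking the supremum over clairvoyant schedules gives $\liminf_t g(\bar y(t))\ge g^*_L-\nu/V$.

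\end{document}
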